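# Near-optimal design by detuning alone: the cubic worst-case price of line searches in the scenario approach

Claude

*Autonomous unpublished manuscript*

**Abstract:** The FAST algorithm of Carè, Garatti and Campi uses $N_1$ scenarios in a $d$-dimensional convex program and $N_2$ further scenarios in a line search, called detuning. Its solution has violation probability at most $\epsilon$, but no a priori guarantee on cost. We ask which pairs $(N_1,N_2)$ allow such a guarantee when the two operations may be combined in any adaptive way, each detuning scenario being seen on one line only. We assume that all constraint sets contain a known ball of radius $r$ and lie in the concentric ball of radius $R$. For large $d$ and $R/r\ge 2d^6$, the worst-case answer is
$$d^2N_1+N_2\gtrsim d^3/\epsilon,$$
up to logarithmic factors in the parameters of the problem. Sufficiency follows from the classical scenario approach and from a polynomial-time algorithm that solves no scenario program and makes one pass/fail test per scenario. Necessity holds already for linear constraints. It extends to methods that see scenario $s$ on a subspace of any dimension $k_s$, which need a budget $\sum_s k_s^2$ of order at least $d^3/(\epsilon\ln^2d)$.

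*Keywords:* scenario approach, chance constraints, convex optimization, randomized method, sample complexity.

## 1. INTRODUCTION

Consider the choice of $x\in\mathbb R^d$ under a closed convex constraint that depends on a random element $\delta$ with unknown distribution $\mathbb P$:
$$\mathrm{UP}:\quad \min_x\ c^Tx\qquad\text{subject to: } x\in\mathcal X_\delta. \tag{1}$$
The scenario approach enforces the constraint for $N$ independent draws of $\delta$, see Calafiore and Campi (2006) and Campi and Garatti (2008). With $N$ of order $d/\epsilon$, its solution violates a new constraint with probability at most $\epsilon$. Moreover, it costs no more than the robust solution, which satisfies every constraint. The drawback is that all $N$ constraints must be modeled and passed to a solver in dimension $d$.

Carè et al. (2011, 2014) observed that feasibility can be secured more cheaply. Their algorithm FAST solves a program with $N_1=O(d)$ scenarios. It then moves the solution towards a robustly feasible point $\bar x$ until $N_2\approx\epsilon^{-1}\ln(1/\beta)$ new scenarios are satisfied, where $1-\beta$ is the confidence. The loss in cost can be bounded afterwards, but it is not controlled in advance. One would like to know whether a better use of line searches removes this loss, and how many scenarios that takes.

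We answer both questions up to logarithmic factors, for constraint sets lying between two known balls of radii $r$ and $R$ around $\bar x$.

- *Detuning alone is enough.* With $\widetilde O(d^3/\epsilon)$ pass/fail tests, each made on a new scenario, one obtains an $\epsilon$-feasible design that achieves a fraction $1-\eta$ of the improvement of the robust solution over $\bar x$. The dependence on $1/\eta$ and $R/r$ is polylogarithmic (Theorem 4).
- *The exponent three is unavoidable.* Suppose that scenario $s$ is seen on an adaptively chosen subspace of dimension $k_s$. If $d$ is large and $R/r\ge d^6/\alpha$, then guaranteeing even a fraction $\alpha$ of that improvement requires a budget $\sum_s k_s^2=\Omega(d^3/(\epsilon\ln^2d))$ (Theorem 5).

In this regime, one fully known scenario is therefore worth about $d^2$ detuning scenarios in the worst case (Corollary 6).

Other methods reduce the size of scenario programs by rescaling a candidate set (Mammarella et al., 2021), or by exploiting assumptions on the tails of $\mathbb P$ (Choi et al., 2026). The sequential methods of Polyak and Tempo (2001) and Oishi (2007) use subgradients of the sampled constraints. For a single, fixed convex set, $\widetilde O(d^2)$ membership tests suffice (Lee et al., 2018), but that method relies on testing the same set many times.

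The closest work concerns optimization from noisy function values. Lee and Valiant (2016) minimize star-convex functions, also in a stochastic setting, in time polynomial in the dimension and in the logarithm of the accuracy. For Lipschitz convex functions with additive noise, Lattimore and György (2023) reach accuracy $\varepsilon$ with $\widetilde O(d^3/\varepsilon^2)$ evaluations. Rajaraman and Han (2026) prove a lower bound of order $d^{5/2}/\varepsilon^2$ for small $\varepsilon$, and the preprint arXiv:2612.49284 announces an upper exponent below three. Those bounds do not settle our problem, in which the noise scales with the size of the constraint violation. We know of no earlier matching bounds for it.

### 1.1 The ideas behind the results

Carè et al. (2011, Lemma 4) show that the violation probability cannot increase along a segment leading to a robustly feasible point. This holds for the unknown robust solution as well as for $\bar x$. Integration by parts turns a quantitative form of this monotonicity into a quadratic function that can be computed from one failed test and that, on average, favors the robust solution. Multiplying a Gaussian density by the exponential of this function gives the algorithm.

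The Gaussian update follows Lattimore and György (2023), and the weight used in the integration by parts is related to the kernel of Bubeck et al. (2017). The logarithmic scale is inspired by Lee and Valiant (2016). The reformulation on level sets of the cost is that of Renegar (2016).

For the lower bound we hide the solution in a thin tube around a random subspace, an idea due to Rajaraman and Han (2026). The new step is to show that about $d^2$ units of budget are needed for each direction of the tube, however the sections are chosen. We disclose every heavily explored direction for free and use rotational invariance on the rest, as Braverman et al. (2020) do for exact matrix-vector products. We then control what can be inferred about the rest by a moment inequality of Stein type, in the spirit of Mackey et al. (2014). Cubic rates are known for related problems of estimating an entire matrix, see Azizyan et al. (2018) and Chen et al. (2023). Here the method only has to return one vector.

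### 1.2 Organization of the paper

Section 2 describes the setting. The algorithm and the results are stated and discussed in Section 3. Section 4 proves the upper bound, and Section 5 analyzes an example that yields the lower bound.

## 2. BACKGROUND MATERIAL AND SETTING

Let $d\ge2$. All sets and maps are assumed measurable. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $C$ for absolute constants that may change from line to line.

**Assumption 1.** Each $\mathcal X_\delta$ is closed and convex, and there are known $\bar x$ and $0<r\le R$ such that
$$\{x:|x-\bar x|\le r\}\subseteq\mathcal X_\delta\subseteq\{x:|x-\bar x|\le R\}\quad\text{for all }\delta. \qquad *$$

We translate and normalize so that $\bar x=0$ and $|c|=1$.

**Definition 2.** (violation and gain). The *violation probability* of $x$ is $V(x)=\mathbb P\{x\notin\mathcal X_\delta\}$, and its *gain* is $G(x)=-c^Tx$. We let
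$$G_{\rm rob}=\max\Big\{G(x):x\in\bigcap_\delta\mathcal X_\delta\Big\},\qquad G_{\epsilon'}=\sup\{G(x):V(x)\le\epsilon'\}. \qquad *$$

For $\epsilon'<1$ we have $r\le G_{\rm rob}\le G_{\epsilon'}\le R$.

**Definition 3.** (sectional method). At step $s$, a *sectional method* chooses a linear subspace $\mathcal S_s$ of dimension $k_s\ge1$, using past observations and possibly randomization. An independent scenario $\delta^{(s)}$ is drawn, and the method is shown $\mathcal X_{\delta^{(s)}}\cap\mathcal S_s$. It learns nothing else about this scenario. The method has *budget* $\mathcal B$ if $\sum_sk_s^2\le\mathcal B$ always holds. Its output is any function of its observations and randomization. $\quad *$

We call a step with $k_s=d$ a *full scenario*, and one with $k_s=1$ a *detuning scenario*. FAST uses $N_1$ of the former and $N_2$ of the latter. A *test* reports only whether one chosen point belongs to $\mathcal X_{\delta^{(s)}}$, so it is weaker than a detuning scenario.

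We use the following classical result of Campi and Garatti (2008), in the explicit form of Calafiore (2009). If
$$N\ge\frac2\epsilon\Big(d+\ln\frac1\beta\Big), \tag{2}$$
then the minimizer of $c^Tx$ over $\bigcap_{s\le N}\mathcal X_{\delta^{(s)}}$, with ties broken by least norm, has $V\le\epsilon$ with probability at least $1-\beta$. Its gain is at least $G_{\rm rob}$.

Finally, let $g_\delta(x)=\inf\{s>0:x/s\in\mathcal X_\delta\}$. By Assumption 1, this function is convex, positively homogeneous and $1/r$-Lipschitz. Moreover, $x/s\notin\mathcal X_\delta$ if and only if $g_\delta(x)>s$.

## 3. REPEATED DETUNING

We give the algorithm, then the lower bound, and then discuss the two together.

### 3.1 The algorithm

Let $C_0$ be a sufficiently large absolute constant, and set
$$n=d-1,\quad \zeta=\frac\eta4,\quad L=C_0\ln\frac{dR}{r\epsilon\eta\beta},\quad D=10\sqrt{nL},\quad B=60D^2L,\quad \sigma=\frac1{8D\sqrt L},$$
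$$\theta=\frac1{28LB^2},\quad\lambda=\frac\theta{4L},\quad K=\Big\lceil\frac{D^2}\lambda\Big\rceil,\quad M=\Big\lceil\frac{3L^2}\epsilon\Big\rceil,\quad\kappa=\frac1{KR^2}.$$
Let $J$ be a $d\times n$ matrix whose columns form an orthonormal basis of $c^\perp$.

- INPUT: $\epsilon,\eta,\beta\in(0,1/2]$, and the radii $r,R$.

(1) Set $\ell_-=r$, $\ell_+=R$ and $x^*=-rc$.

(2) While $\ell_+-\ell_->\zeta r$, call LEVEL$(\ell)$ with $\ell=(\ell_-+\ell_+)/2$. If it returns a point, store that point as $x^*$ and set $\ell_-=\ell$. If it rejects, set $\ell_+=\ell$.

- OUTPUT: $x^*$.

The procedure LEVEL$(\ell)$ searches among the points $x[u]=-\ell c+Ju$, $u\in\mathbb R^n$, all of which have gain $\ell$.

(a) Set $\mu=0$ and $A=I/R^2$. Throughout, $S$ denotes $A^{-1/2}$.

(b) Draw independently $z\sim\mathcal N(0,I_n)$ and $\omega$ uniform on $[0,L]$. On a new scenario, test the point
$$\frac{x[\mu+\sigma Sz]}{1+\zeta+\zeta e^{\omega}}.$$

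(c) If the test fails and $|z|\le D$, compute
$$Z=zz^T-I,\qquad w=\big(\sigma^{-1}-\sigma(|z|^2-n-1)\big)z,$$
and replace $(A,\mu)$ by
$$A_+=A+2\theta S^{-1}ZS^{-1}+\kappa I,\qquad \mu_+=\mu-A_+^{-1}(\theta S^{-1}w+\kappa\mu). \tag{3}$$

(d) If the last $M$ tests of this call have all passed, return $x[\mu]/(1+3\zeta)$. If $K$ tests of this call have failed, reject. Otherwise go to (b).

**Theorem 4.** Under Assumption 1, the algorithm makes at most $Cd^3L^{10}/\epsilon$ tests, of which at most $Cd^3L^8$ fail. With probability at least $1-\beta$,
$$V(x^*)\le\epsilon\qquad\text{and}\qquad G(x^*)\ge(1-\eta)G_{\epsilon'}\ge(1-\eta)G_{\rm rob},$$
where $\epsilon'=\epsilon/(6400L^3B)\ge\epsilon/(CdL^5)$. $\quad *$

The proof is in Section 4.

### 3.2 The lower bound

**Theorem 5.** There are absolute constants $c_0>0$ and $d_0$ such that the following holds. Let $d\ge d_0$, $\epsilon\in(0,1/4]$, $\alpha\in(0,1]$ and $R/r\ge d^6/\alpha$. For every sectional method with budget
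$$\mathcal B\le c_0\,\frac{d^3}{\epsilon\ln^2d},$$
there is a problem satisfying Assumption 1 on which, with probability at least $9/10$, the output $x^*$ has
$$V(x^*)>\epsilon\qquad\text{or}\qquad G(x^*)<\alpha\,G_{\rm rob}.$$
In this problem, each $\mathcal X_\delta$ is a fixed cube intersected with at most two half-spaces. $\quad *$

The proof is in Section 5.

Call $(N_1,N_2)$ *achievable* if some method with at most $N_1$ full scenarios and $N_2$ detuning scenarios attains $V(x^*)\le\epsilon$ and $G(x^*)\ge(1-\eta)G_{\rm rob}$, with probability at least $1-\beta$, on every problem satisfying Assumption 1.

**Corollary 6.** Let $d\ge d_0$, $\epsilon\in(0,1/4]$, $\eta,\beta\in(0,1/2]$ and $R/r\ge2d^6$. Then
$$d^2N_1+N_2\ge C\frac{d^3L^{10}}\epsilon\ \Longrightarrow\ (N_1,N_2)\text{ is achievable}\ \Longrightarrow\ d^2N_1+N_2>c_0\frac{d^3}{\epsilon\ln^2d}. \qquad *$$

**Proof.** Under the first inequality, either $N_1$ satisfies (2) or $N_2$ exceeds the number of tests in Theorem 4. The second implication is Theorem 5 with $\alpha=1/2$. $\square$

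### 3.3 Discussion

*Consequences for FAST*

Take $N_1=20d$, as recommended by Carè et al. (2011), and $\epsilon\le c_0/(40\ln^2d)$. Under the conditions of Theorem 5, no choice of detuning directions guarantees a fraction $\alpha$ of the robust gain unless $N_2$ is of order $d^3/(\epsilon\ln^2d)$ or more. With a polylogarithmic factor more, the first stage can be dropped altogether.

*Features of the algorithm*

- **No model of the constraints.** Each scenario is used for one experiment with a binary outcome. This suits destructive tests and operating conditions that cannot be reproduced.
- **Few failures.** The number of failed tests depends on $\epsilon$ only through $L$.
- **Polynomial cost.** The algorithm stores $O(d^2)$ real numbers. A test takes $O(d^2)$ operations, and an update takes a fixed number of $n\times n$ matrix factorizations and products.

*Limitations*

Assumption 1 asks for a robustly feasible ball, whereas FAST needs only a point. The constants and the powers of $L$ have not been optimized. Theorem 5 is a worst-case statement for large $R/r$, and it does not exclude good behavior of FAST on a given problem. For sections of a fixed dimension $k$, it gives a lower bound of order $d^3/(k^2\epsilon\ln^2d)$ on the number of scenarios. This is matched up to logarithms at $k=1$ and $k=d$. We do not know whether it is matched for all intermediate $k$.

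## 4. PROOF OF THEOREM 4

Since $K\le Cd^3L^7$ and $M\le4L^2/\epsilon$, we can fix $C_0$ so large that $L\ge5$ and
$$e^L\ge\frac{10\,dLDKMR}{r\zeta\beta}. \tag{4}$$
There are then at most $2L$ calls of LEVEL. Each makes at most $KM$ tests and has at most $K$ failures. This gives the two counts in the theorem.

When $|z|\le D$, we have $\|Z\|_F\le2D^2\le B$ and $|w|\le9D^2\sqrt L\le B$. In particular $\|2\theta Z\|\le1/2$. By induction, the updates (3) satisfy
$$\kappa I\preceq A_+\preceq3A,\qquad\text{so that}\qquad\|S\|\le R\sqrt K. \tag{5}$$

Given $z$ and $\delta$, the test fails with probability $\psi(g_\delta(x[\mu+\sigma Sz]))$, where
$$\psi(g)=\begin{cases}0,&g\le1+2\zeta,\\[2pt] \min\Big\{1,\ \dfrac1L\ln\dfrac{g-1-\zeta}\zeta\Big\},&g>1+2\zeta.\end{cases}$$
We first show that returned points are feasible.

**Lemma 7.** A call of LEVEL returns a point with $V>\epsilon$ with probability at most $Ke^{-L}$. $\quad *$

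**Proof.** Suppose that the current $\mu$ has $V(x[\mu]/(1+3\zeta))>\epsilon$. If $g_\delta(x[\mu])>1+3\zeta$, then by convexity the same inequality holds at one at least of the points $x[\mu\pm\sigma Sz]$, for every $z$. As $z$ is symmetric, the test fails with probability at least
$$\tfrac12\,\epsilon\,\psi(1+3\zeta)\ge\frac{\epsilon}{3L}.$$
The state does not change while tests pass, so $M$ consecutive passes have probability at most $e^{-L}$. A call contains at most $K$ runs of passes. $\square$

It remains to show that attainable levels are not rejected. Let $q$ be the density of $\mathcal N(\mu,A^{-1})$, and define
$$h(y,z)=\operatorname{tr}Z-y^TZy-y^Tw.$$
Completing the square shows that (3) replaces $q$ by the density
$$q_+(u)\ \propto\ q(u)\exp\big(\theta h(y,z)-\kappa|u|^2/2\big),\qquad y=S^{-1}(u-\mu).$$
Under $q$, the vector $y$ is standard Gaussian. Using $x-\ln(1+x)\le x^2$ for $|x|\le1/2$, we obtain
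$$\ln\int q\,e^{\theta h}=\theta\operatorname{tr}Z-\tfrac12\ln\det(I+2\theta Z)+\tfrac{\theta^2}2w^T(I+2\theta Z)^{-1}w\le3\theta^2B^2.$$
Hence, for $|u|\le2R$,
$$\ln q_+(u)-\ln q(u)\ge\theta h(y,z)-3\theta^2B^2-2/K. \tag{6}$$

Call $u$ a *comparator* if $|u|\le2R$ and $\mathbb P\{g_\delta(x[u])>1+\zeta\}\le\epsilon'$. The next lemma shows that failed tests favor comparators.

**Lemma 8.** Fix the current state and a comparator $u$ such that $y=S^{-1}(u-\mu)$ has $|y|\le D$. Let $\mathsf f$ be the indicator that the next test fails, and let
$$\mathcal E=\{|z|\le D,\ |y^Tz|\le4D\sqrt L\}.$$
Then $\Pr(\mathcal E^c)\le3e^{-8L}$, $|h(y,z)|\le B$ on $\mathcal E$, and
$$\mathbb E[\mathsf f\,h(y,z)\mathbb 1_{\mathcal E}]\ge\frac1{2L}\mathbb E[\mathsf f\,\mathbb 1_{\mathcal E}]-2B\epsilon'-e^{-L}. \qquad *$$

**Proof.** The bound on $\Pr(\mathcal E^c)$ follows from Gaussian concentration, because $D\ge\sqrt n+4\sqrt L$. On $\mathcal E$,
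$$|h|\le2D^2+16D^2L+36D^2L\le B.$$

Fix $\delta$ with $g_\delta(x[u])\le1+\zeta$, and put
$$\tilde g(z)=g_\delta(x[\mu+\sigma Sz]),\qquad f=\psi\circ\tilde g,\qquad a(z)=\nabla f(z)^T(z-y/\sigma).$$
The function $f$ is Lipschitz. Since $\tilde g$ is convex and $\tilde g(y/\sigma)\le1+\zeta$, almost everywhere
$$\nabla\tilde g(z)^T(z-y/\sigma)\ge\tilde g(z)-1-\zeta.$$
On $\{0<f<1\}$ we have $\psi'(\tilde g)=1/(L(\tilde g-1-\zeta))$, and therefore $a\ge1/L$. On $\{f=0\}$ we have $a=0$ almost everywhere.

If $|z|\le D$, then (4) and (5) give
$$\tilde g(z)\le\frac{3R+2DR\sqrt K}{r}<\zeta e^L,$$
so $f(z)<1$. Thus $a\ge f/L$ almost everywhere on $\mathcal E$. The Lipschitz constant of $f$ is at most $\sigma\|S\|/(L\zeta r)$, so we also have $|a(z)|\le e^L(1+|z|)$.

Introduce the weight $\phi(z)=1+\sigma y^Tz$, which is at least $1/2$ on $\mathcal E$, and the vector field $\Xi(z)=\phi(z)(z-y/\sigma)$. Direct calculation gives
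$$z^T\Xi-\operatorname{div}\Xi=\phi(z)\big(|z|^2-n-y^Tz/\sigma\big)-\sigma y^Tz+|y|^2=h(y,z).$$
Gaussian integration by parts now yields
$$\mathbb E_z[fh]=\mathbb E_z[\phi a].$$
Gaussian moment bounds and (4) give $\|\phi a\|_{L^2}+\|h\|_{L^2}\le3De^L+B\le e^{3L}/2$. By the Cauchy–Schwarz inequality, the contributions of $\mathcal E^c$ to the two sides total at most $e^{-L}$ in absolute value. Hence
$$\mathbb E_z[fh\mathbb 1_{\mathcal E}]\ge\frac1{2L}\mathbb E_z[f\mathbb 1_{\mathcal E}]-e^{-L}.$$
Integrate over these $\delta$. The remaining $\delta$ have probability at most $\epsilon'$, and they affect the inequality by at most $(B+1)\epsilon'$. $\square$

**Lemma 9.** If $\ell<G_{\epsilon'}$, then LEVEL$(\ell)$ rejects with probability at most $d(1+3KM)e^{-L}$. $\quad *$

**Proof.** Take $x^\circ$ with $V(x^\circ)\le\epsilon'$ and $G(x^\circ)>\ell$. Define $u_0$ by $x[u_0]=\ell x^\circ/G(x^\circ)$, and let $u_i=u_0+\zeta re_i$ for $i=1,\dots,n$. Since $g_\delta$ is $1/r$-Lipschitz, these $d$ points are comparators. Write $y_i=S^{-1}(u_i-\mu)$, and note that initially $|y_i|\le2$.

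Let $t^*\le KM$ be the first time at which the call ends or some $|y_i|$ exceeds $D$. Fix $i$ and consider any test up to time $t^*$. We use $e^x\le1+x+x^2$ for $|x|\le1$, together with $|-\theta h+3\theta^2B^2+\lambda|\le2\theta B$ on $\mathcal E$. Conditionally on the past, Lemma 8 gives
$$\begin{aligned}
\mathbb E\big[\mathbb 1_{\mathcal E}\,e^{\mathsf f(-\theta h+3\theta^2B^2+\lambda)}\big]
&\le1+\mathbb E\big[\mathsf f\,\mathbb 1_{\mathcal E}(-\theta h+7\theta^2B^2+\lambda)\big]\\
&\le1+\theta(2B\epsilon'+e^{-L}),
\end{aligned}$$
because $7\theta^2B^2+\lambda=\theta/(2L)$.

Since $KM\theta\le32L^3D^2/\epsilon$, the choice of $\epsilon'$ and (4) imply
$$KM\theta(2B\epsilon'+e^{-L})\le nL+1.$$
The product, up to time $t^*$, of the random variables just bounded therefore has expectation at most $e^{nL+1}$. Apply Markov's inequality and a union bound. Except with the probability stated in the lemma, for every $i$ all the events $\mathcal E$ occur and
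$$\sum_{t\le t^*}\mathsf f_t\,(\theta h_t-3\theta^2B^2)\ge\lambda K^*-nL-1-L,$$
where $K^*$ is the number of failures up to time $t^*$.

Combine this with (6), and write out the Gaussian densities at times $0$ and $t^*$. Since $|u_i|^2/(2R^2)\le2$, we find that at time $t^*$
$$\tfrac12|y_i|^2+\lambda K^*\le\tfrac12\ln\det(R^2A)+nL+L+5. \tag{7}$$

Just before the last test, all the $y_i$ had norm at most $D$. At that moment $\zeta^2r^2A_{ii}=|y_i-y_0|^2\le4D^2$ for $i\ge1$. By (5), Hadamard's inequality and (4), at time $t^*$
$$\ln\det(R^2A)\le n\ln\frac{12D^2R^2}{\zeta^2r^2}\le2nL.$$
The right side of (7) is thus at most $4nL=D^2/25$. It follows that all $|y_i|<D$ and that $K^*<K$. The call has therefore ended by returning a point. $\square$

By Lemmas 7 and 9 and by (4), with probability at least $1-\beta$ no call returns a point with $V>\epsilon$ or rejects a level below $G_{\epsilon'}$. On this event the bisection preserves the relations
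$$V(x^*)\le\epsilon,\qquad G(x^*)\ge\frac{\ell_-}{1+3\zeta},\qquad\ell_+\ge G_{\epsilon'}.$$
At termination $\ell_-\ge G_{\epsilon'}-\zeta r\ge(1-\zeta)G_{\epsilon'}$. Since $(1-\zeta)/(1+3\zeta)\ge1-\eta$, the theorem follows. $\square$

## 5. AN EXAMPLE, AND PROOF OF THEOREM 5

The auxiliary notation of Sections 3.1 and 4 is not used in this section. We take $d$ large throughout, and write $P_U$ for the orthogonal projector onto a subspace $U$.

### 5.1 Uncertain program

Let $m=\lfloor(d-1)/2\rfloor$ and write $x=(u,t)$, with $u\in\mathbb R^{2m}$ and $G(x)=t$. If $d$ is even, there is one more coordinate, which is constrained only by the cube below. Put
$$\Gamma=8/\alpha,\qquad\tau=1/(\Gamma d^4).$$
The unknown parameters are an $m$-dimensional subspace $E\subset\mathbb R^{2m}$ and a unit vector $v\in E$. Let $\Theta=P_E-P_{E^\perp}$, which is a reflection with trace zero.

A scenario consists of independent standard Gaussian vectors $\gamma,\gamma'\in\mathbb R^{2m}$ and an independent flag, which is *active* with probability $4\epsilon$. Define $a=(a_u,a_t)$ by
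$$a^Tx=\tau^{-1}\gamma^TP_{E^\perp}u+\Gamma\gamma'^T(u-tv). \tag{8}$$
If the flag is active and $|\gamma|,|\gamma'|\le2\sqrt d$, let
$$\mathcal X_\delta=\{x\in[-1,1]^d:\ |a^Tx|\le1\}.$$
Otherwise let $\mathcal X_\delta=[-1,1]^d$. The norm condition fails with probability at most $2e^{-d/2}$.

When the norm condition holds, $|a|\le3\sqrt d/\tau$. Assumption 1 is therefore satisfied with radii $\tau/(3\sqrt d)$ and $\sqrt d$, whose ratio is $24d^5/\alpha\le d^6/\alpha$. Rescaling gives the radii in the theorem. The point $(v,1)$ is robustly feasible, so $G_{\rm rob}=1$.

A standard Gaussian variable exceeds $1$ in absolute value with probability greater than $0.31$. If $V(x)\le\epsilon$, the variance of (8) must thus be at most one. Consequently,
$$V(x)\le\epsilon\quad\Longrightarrow\quad|P_{E^\perp}u|\le\tau\ \text{ and }\ |u-tv|\le1/\Gamma. \tag{9}$$

We draw $E$ uniformly, and then $v$ uniformly on the unit sphere of $E$. It suffices to show that any method succeeds with probability at most $1/10$ on average over this choice.

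### 5.2 An auxiliary experiment

Inactive scenarios carry no information, so we regard the flags as part of the method's randomization and count only active steps. The flag is independent of the chosen section. By Markov's inequality, with probability at least $99/100$ the active steps satisfy
$$\sum_sk_s^2\le\mathcal B_0:=400c_0\,d^3/\ln^2d.$$
We stop the method before this bound is exceeded, at a cost of $1/100$ in probability. For small $c_0$ there are then at most $d^3$ steps. We may also ignore the norm condition in these steps, at a cost of $2d^3e^{-d/2}$.

Fix the method's randomization. Pad it with empty steps so that there are exactly $d^3$, and append one more step whose section is a line containing its output. At each step we give it the restriction of the form (8) to $\mathcal S_s$, which determines the section of $\mathcal X_\delta$.

Let
$$p=\lceil10\ln d\rceil,\qquad k_0=c_1d/\ln d,$$
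where the small absolute constant $c_1$ will be chosen in Lemma 12. The constant $c_0$ is chosen after $c_1$. For a symmetric matrix $Q$, write $\|Q\|_{2p}=(\operatorname{tr}Q^{2p})^{1/(2p)}$. Fix a $C^1$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$, vanishes on $[1/2,\infty)$, and has $|\chi'|\le8$. Set
$$\widetilde Q=\chi(\|Q\|_{2p})\,Q,\qquad\text{so that }\|\widetilde Q\|\le1/2.$$

The auxiliary experiment maintains a $\Theta$-invariant subspace $U\subset\mathbb R^{2m}$, initially $\{0\}$, such that $\Theta|_U$ and $P_Uv$ have been announced. Let $\Pi=P_{U^\perp}$. To *disclose* a vector $b$ means to announce $\Theta\Pi b$, to add $\Pi b$ and $\Theta\Pi b$ to $U$, and to announce the new $P_Uv$. The experiment also maintains a matrix $W$, initially zero. It answers a section $\mathcal S_s$ as follows.

- **Wide step, $k_s>k_0$.** Draw $\gamma,\gamma'$, announce them, and disclose both. This determines $a$ exactly.

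- **Narrow step, $k_s\le k_0$.** Let the columns of $X_s$ be an orthonormal basis of $\{\Pi u:(u,t)\in\mathcal S_s\}$, and let $Q_s=X_s^T\Theta X_s$. The restriction of (8) to $\mathcal S_s$ is determined by $P_Ua_u$, $a_t$ and $X_s^Ta_u$. Draw $(P_Ua_u,a_t)$ from its true law, which depends only on $U$, $\Theta|_U$ and $P_Uv$. Independently draw
$$Y_s\sim\mathcal N(0,I-\widetilde Q_s),$$
and report $Y_s/(\sqrt2\,\tau)$ in place of $X_s^Ta_u$. Then add $k_sX_sX_s^T$ to $W$. As long as $\|\Pi W\Pi\|>k_0^2$, disclose a top eigenvector of $\Pi W\Pi$.

A narrow step raises $\operatorname{tr}(\Pi W\Pi)$ by at most $k_s^2$, and each disclosure of an eigenvector lowers it by more than $k_0^2$. There are at most $\mathcal B_0/k_0^2$ wide steps. For small $c_0$, the number of disclosures before the appended step is thus at most
$$3\mathcal B_0/k_0^2\le m/200. \tag{10}$$
In particular, $\dim U^\perp\ge d/2$ throughout.

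We now compare the two experiments. In the true one,
$$X_s^Ta_u=\tau^{-1}X_s^TP_{E^\perp}\Pi\gamma+\Gamma X_s^T\gamma'.$$
The first term has law $\mathcal N(0,(I-Q_s)/(2\tau^2))$. It is independent of $(P_U\gamma,\gamma')$, which determines both the second term and $(P_Ua_u,a_t)$.

The total variation distance between $\mathcal N(b,\Sigma)$ and $\mathcal N(0,\Sigma)$ is at most $|\Sigma^{-1/2}b|/2$. So, if $\|Q_s\|_{2p}\le1/4$, the true and auxiliary answers are within total variation distance $\tau\Gamma\sqrt d=d^{-7/2}$. We can therefore couple the experiments, with the same $(E,v)$, so that their outputs differ with probability at most
$$d^{-1/2}+\Pr\{\|Q_s\|_{2p}>1/4\text{ at some narrow step}\}. \tag{11}$$
The last probability, and all those below, refer to the auxiliary experiment.

### 5.3 The undisclosed part stays hidden

The *transcript* is everything announced or reported so far. Let $\Theta'=\Theta|_{U^\perp}$, and let $\varphi(\cdot\,;\Sigma)$ be the density of $\mathcal N(0,\Sigma)$.

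**Lemma 10.** Almost surely, $\Theta'$ has trace zero at all times. Given the transcript, $(\Theta',\Pi v)$ has a density proportional to
$$\rho(\Theta')=\prod_i\varphi(Y_i;I-\widetilde Q_i),$$
where the product runs over the answers $Y_i$ reported so far. The reference measure is the orthogonally invariant probability on pairs consisting of a traceless reflection of $U^\perp$ and a vector of the known length $|\Pi v|$ fixed by that reflection. $\quad *$

**Proof.** The claim holds initially, and we proceed by induction. Sections and vectors to be disclosed are functions of the transcript. The vectors $\gamma,\gamma'$ of a wide step and the pair $(P_Ua_u,a_t)$ of a narrow step have laws determined by the transcript, so they contribute no factor. Each $Y_i$ contributes its likelihood, which depends on the unknowns only through $\Theta'$.

Consider a disclosure with $\Pi b\ne0$. By absolute continuity, $\Pi b$ is almost surely not an eigenvector of $\Theta$. Hence $U$ gains one direction in $E$ and one in $E^\perp$, and the trace of $\Theta'$ remains zero. The announced values are unchanged by the orthogonal group of the new $U^\perp$, and this group acts transitively on the pairs compatible with them. Conditioning therefore turns the old reference measure into the new one, and restricts the density accordingly. $\square$

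Given the transcript and $E$, the vector $\Pi v$ is thus uniform on a sphere in $E\cap U^\perp$. By (10), each disclosure increases $|P_Uv|^2$ by at most $200/(199m)$ in conditional expectation. When the output is produced, we have $\mathbb E|P_Uv|^2\le1/199$, and so
$$\Pr\{|\Pi v|<1/2\}\le1/100. \tag{12}$$

Let $Z_i$ be the gradient of $Q\mapsto\ln\varphi(Y_i;I-\widetilde Q)$ on symmetric matrices, evaluated at the true $Q_i$. Put
$$H=\sum_iX_iZ_iX_i^T.$$
The derivative of $\ln\rho$ at the true $\Theta'$, in a direction $\dot\Theta'$, is then $\operatorname{tr}(\Pi H\Pi\,\dot\Theta')$. The next lemma says that $\Pi H\Pi$ is small.

**Lemma 11.** At the start of any fixed step,
$$\big(\mathbb E\|\Pi H\Pi\|^{2p}\big)^{1/(2p)}\le Cc_1d. \qquad *$$

**Proof.** Condition on $(E,v)$ and on the transcript before $Y_i$ is drawn. Let $k=k_i$, $\Sigma=I-\widetilde Q_i$ and $\xi=\Sigma^{-1/2}Y_i$. Then $\xi$ is standard Gaussian of dimension at most $k$, and $\|\Sigma^{-1}\|\le2$. Differentiation gives
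$$Z_i=\chi\,Z^0+\chi'\operatorname{tr}(Z^0Q_i)\Big(\frac{Q_i}{\|Q_i\|_{2p}}\Big)^{2p-1},\qquad Z^0=\tfrac12\Sigma^{-1/2}(I-\xi\xi^T)\Sigma^{-1/2}.$$
Here $\chi$ and $\chi'$ are evaluated at $\|Q_i\|_{2p}$, and the second term is zero if $Q_i=0$.

We have $\mathbb EZ_i=0$ and $\|Z_i\|\le9(k+|\xi|^2)$. The variable $\operatorname{tr}(Z^0Q_i)$ is a centered Gaussian quadratic form whose matrix has operator norm at most one, so its $L^4$ norm is at most $C\sqrt k$. For a unit vector $b$, the same bound holds for
$$|Z^0b|\le1+|\xi|\,|\xi^T\Sigma^{-1/2}b|.$$
Hence $\mathbb E|Z_ib|^4\le Ck^2$.

Let $\lambda=\pm1/(100k_0)$. Since $k\le k_0$, we have $\mathbb Ee^{2|\lambda|\|Z_i\|}\le C$. The inequality $e^A\preceq I+A+e^{\|A\|}A^2$ for symmetric $A$, together with the Cauchy–Schwarz inequality, gives an absolute constant $C_1$ such that
$$\ln\mathbb Ee^{\lambda X_iZ_iX_i^T}\preceq C_1\lambda^2k_iX_iX_i^T. \tag{13}$$

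Consider
$$\Psi=\operatorname{tr}\exp\big(\Pi(\lambda H-C_1\lambda^2W)\Pi\big),$$
where the matrix is regarded as an operator on $U^\perp$. For a fixed symmetric $A$ and a random symmetric $Y$, Lieb's concavity theorem gives
$$\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}\exp(A+\ln\mathbb Ee^Y),$$
see Tropp (2012, Corollary 3.3). The columns of $X_i$ lie in the current $U^\perp$. By (13), updating $H$ and $W$ therefore does not increase $\Psi$ in conditional expectation. A disclosure compresses the matrix to a smaller subspace, which cannot increase $\Psi$, by Cauchy's interlacing theorem. Thus $\mathbb E\Psi\le d$.

At the start of a step, $\|\Pi W\Pi\|\le k_0^2$. Using both signs of $\lambda$, we get
$$\mathbb E\exp\big(\|\Pi H\Pi\|/(100k_0)\big)\le Cd.$$
The $L^{2p}$ norm of $\|\Pi H\Pi\|$ is then at most $100k_0(\ln(Cd)+2p)\le Cc_1d$. $\square$

We now turn this bound into the statement that no narrow section comes close to the undisclosed part of $E$.

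**Lemma 12.** If $c_1$ is small enough, then for each $s$ the probability that step $s$ is narrow and $\|Q_s\|_{2p}>1/4$ is at most $d^{-10}$. $\quad *$

**Proof.** Set $Q=0$ if step $s$ is not narrow, and $Q=Q_s$ otherwise. Condition on the transcript at the start of a narrow step $s$. Identify $U^\perp$ with $\mathbb R^n$, where $n\ge d/2$, so that $Q=X^T\Theta'X$ for a fixed $X$ with at most $k_0$ orthonormal columns.

Let $\Omega$ range over the matrices $e_ie_j^T-e_je_i^T$, $i<j$, and define
$$D_\Omega F(\Theta')=\frac{d}{d\vartheta}F\big(e^{\vartheta\Omega}\Theta'e^{-\vartheta\Omega}\big)\Big|_{\vartheta=0}.$$
The invariant measure integrates every such derivative to zero. Applying this to $\rho\,D_\Omega F$ and using Lemma 10, we obtain for smooth $F$
$$\mathbb E\Big[\sum_\Omega D_\Omega^2F+\sum_\Omega D_\Omega F\,D_\Omega\ln\rho\ \Big|\ \text{transcript}\Big]=0. \tag{14}$$

We need two identities. First, $\sum_\Omega\Omega^2=-(n-1)I$ and $\sum_\Omega\Omega\Theta'\Omega=\Theta'-(\operatorname{tr}\Theta')I=\Theta'$. Since $D_\Omega\Theta'=\Omega\Theta'-\Theta'\Omega$, it follows that
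$$\sum_\Omega D_\Omega^2\Theta'=-2n\Theta'. \tag{15}$$
Second, for symmetric $A,A'$, using $\Theta'^2=I$,
$$\sum_\Omega\operatorname{tr}(A\,D_\Omega\Theta')\operatorname{tr}(A'D_\Omega\Theta')=4\operatorname{tr}\big(A(A'-\Theta'A'\Theta')\big)\le8\operatorname{tr}|A|\ \|A'\|. \tag{16}$$

Take $F=\operatorname{tr}Q^{2p}$. Then
$$D_\Omega^2F=2p\operatorname{tr}(Q^{2p-1}D_\Omega^2Q)+2p\sum_{j=0}^{2p-2}\operatorname{tr}\big(Q^j\,D_\Omega Q\,Q^{2p-2-j}\,D_\Omega Q\big).$$
Work in an eigenbasis of $Q$, with eigenvalues $q_i$. By (16), every entry satisfies $\sum_\Omega(D_\Omega Q)_{il}^2\le8$. By the weighted arithmetic–geometric mean inequality,
$$\sum_{i,l}|q_i|^j|q_l|^{2p-2-j}\le k_0\operatorname{tr}Q^{2p-2}.$$
Together with (15), this gives
$$\sum_\Omega D_\Omega^2F\le2p\big(-2nF+16pk_0\operatorname{tr}Q^{2p-2}\big).$$
Applying (16) with $A=XQ^{2p-1}X^T$ and $A'=\Pi H\Pi$ gives
$$\sum_\Omega D_\Omega F\,D_\Omega\ln\rho\le16p\,\|\Pi H\Pi\|\operatorname{tr}|Q|^{2p-1}.$$
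Insert both bounds in (14), use $n\ge d/2$, and average over the transcript:
$$\frac d2\,\mathbb EF\le8pk_0\,\mathbb E\operatorname{tr}Q^{2p-2}+4\,\mathbb E\big[\|\Pi H\Pi\|\operatorname{tr}|Q|^{2p-1}\big].$$

Since $k_0^{1/p}\le2$, Hölder's inequality gives $\operatorname{tr}|Q|^{2p-j}\le2F^{1-j/(2p)}$ for $j=1,2$. Let $z=(\mathbb EF)^{1/(2p)}$. A second use of Hölder's inequality, with Lemma 11 and $pk_0\le Cc_1d$, yields
$$z^2\le Cc_1+Cc_1z.$$
The constant $C$ does not depend on $c_1$, so we can choose $c_1$ such that $z\le1/8$. Markov's inequality then gives $\Pr\{\|Q\|_{2p}>1/4\}\le2^{-2p}\le d^{-10}$. $\square$

### 5.4 Conclusion

By Lemma 12, with probability at least $1-2d^{-7}$ we have $\|Q_s\|_{2p}\le1/4$ at all narrow steps, including the appended one. Suppose that this holds, that $|\Pi v|\ge1/2$, and that the output $x^*=(u,t)$ has $V(x^*)\le\epsilon$.

The appended step gives $(\Pi u)^T\Theta\,\Pi u\le|\Pi u|^2/4$. Since $\Pi$ commutes with $\Theta$, (9) implies
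$$\tau^2\ge|P_{E^\perp}\Pi u|^2=\tfrac12\big(|\Pi u|^2-(\Pi u)^T\Theta\,\Pi u\big)\ge\tfrac38|\Pi u|^2.$$
Thus $|\Pi u|\le2\tau$. Using (9) again,
$$\tfrac12|t|\le|t|\,|\Pi v|\le|u-tv|+|\Pi u|\le2/\Gamma.$$
Hence $G(x^*)\le4/\Gamma=\alpha/2<\alpha G_{\rm rob}$, and the method has not succeeded.

Collecting the reductions of Section 5.2, the coupling bound (11) and the estimate (12), the original method succeeds with average probability at most
$$\frac1{100}+2d^3e^{-d/2}+d^{-1/2}+4d^{-7}+\frac1{100}.$$
This is below $1/10$ for large $d$, so the same holds for at least one pair $(E,v)$. $\square$

## REFERENCES

arXiv:2612.49284. Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. Preprint.

Azizyan, M., Krishnamurthy, A., and Singh, A. (2018). Extreme compressive sampling for covariance estimation. *IEEE Trans. Inf. Theory*, 64(12).

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. In *Proc. COLT*.

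Bubeck, S., Lee, Y.T., and Eldan, R. (2017). Kernel-based methods for bandit convex optimization. In *Proc. STOC*.

Calafiore, G. (2009). On the expected probability of constraint violation in sampled convex programs. *J. Optim. Theory Appl.*, 143(2), 405–412.

Calafiore, G. and Campi, M.C. (2006). The scenario approach to robust control design. *IEEE Trans. Aut. Control*, 51(5), 742–753.

Campi, M.C. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. on Optimization*, 19(3), 1211–1230.

Carè, A., Garatti, S., and Campi, M.C. (2011). FAST: an algorithm for the scenario approach with reduced sample complexity. In *Proc. 18th IFAC World Congress*.

Carè, A., Garatti, S., and Campi, M.C. (2014). FAST—Fast Algorithm for the Scenario Technique. *Operations Research*, 62(3), 662–671.

Chen, S., Huang, B., Li, J., Liu, A., and Sellke, M. (2023). When does adaptivity help for quantum state learning? In *Proc. FOCS*.

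Choi, J., Deo, A., Lagoa, C., and Subramanyam, A. (2026). Decision scaling for rare chance-constrained programs. arXiv:2603.17344.

Lattimore, T. and György, A. (2023). A second-order method for stochastic bandit convex optimisation. arXiv:2302.05371.

Lee, J.C.H. and Valiant, P. (2016). Optimizing star-convex functions. In *Proc. FOCS*. arXiv:1511.04466.

Lee, Y.T., Sidford, A., and Vempala, S. (2018). Efficient convex optimization with membership oracles. In *Proc. COLT*.

Mackey, L., Jordan, M.I., Chen, R.Y., Farrell, B., and Tropp, J.A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, 42(3), 906–945.

Mammarella, M., Mirasierra, V., Lorenzen, M., Alamo, T., and Dabbene, F. (2021). Chance constrained sets approximation: a probabilistic scaling approach. arXiv:2101.06052.

Oishi, Y. (2007). Polynomial-time algorithms for probabilistic solutions of parameter-dependent linear matrix inequalities. *Automatica*, 43(3), 538–545.

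Polyak, B.T. and Tempo, R. (2001). Probabilistic robust design with linear quadratic regulators. *Systems & Control Letters*, 43, 343–353.

Rajaraman, N. and Han, Y. (2026). The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.

Renegar, J. (2016). "Efficient" subgradient methods for general convex optimization. *SIAM J. on Optimization*, 26(4), 2649–2676.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 389–434.
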